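# Runaway Oscillations in Car-Following with Symmetric Acceleration and Speed Saturation: Sharp Thresholds from an Exact Return Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency-domain analysis of saturated car-following presumes that a periodic leader produces a bounded oscillation of the follower. This paper examines that presumption for the model of Li and Zhou (2025): a linear controller with gains $k_1,k_2,k_3$, symmetric acceleration limits $\pm a$, symmetric oscillatory speed limits $\pm b$, and no anti-windup. With either saturation alone, all responses to a sinusoid are bounded. With both, large oscillations obey an exact recurrence of standard-map type, and their amplitude can grow like $\sqrt t$. We prove that all responses to all periodic leaders within the speed limits are bounded if and only if
$$a/b\le 2|k_3|+\sqrt{4k_3^2-2k_2^2},$$
where the leader's acceleration is unrestricted. For slow sinusoidal leaders there is a second threshold, which is independent of the gains. Let $\rho$ be the leader's speed amplitude divided by $b$. At all sufficiently low frequencies, every response is bounded if $\rho<1$, and some response is unbounded if $1<\rho\le4$. If $a\ne2|k_3|b$, suitable slow sinusoids with $\rho\approx1.15$ give unbounded responses from an open set of initial states. The unbounded responses that we construct start far from equilibrium.

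**Keywords:** Automated vehicles; Car-following; Traffic oscillation; Saturation; Integrator windup; Twist map

## 1. Introduction

The effect of an automated vehicle (AV) on stop-and-go traffic is commonly summarized by the gain and phase with which it passes on an oscillation of its leader. For linear car-following (CF) laws these come from a transfer function, which is the basis of frequency-domain string stability (Naus et al., 2010). For nonlinear laws the describing function (DF) plays the same role (Li and Ouyang, 2011; Jiang and Ahn, 2026). Li and Zhou (2025) developed the DF approach for a closed loop with both an acceleration and a speed saturation. They compute candidate oscillations by harmonic balance and test each against small perturbations. Other recent work designs new controllers with guarantees under speed or input constraints (Theodosis et al., 2026; Trakas et al., 2026).

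A local test cannot show whether every response stays bounded. For one saturation, control theory supplies the answer. The saturated double integrator is not input-to-state stable (Shi and Saberi, 2002), but sinusoidal disturbances cannot make it diverge (Wen et al., 2008; Wang et al., 2012). Similarly, the undamped relay oscillator $\ddot x+\operatorname{sign}x=p(t)$ has only bounded solutions when $p$ is periodic with zero mean (Novaes and Silva, 2023; see also M-Seara et al., 2024). In these systems the force is limited and the speed is free. We know of no corresponding result for the CF loop with both limits.

This paper asks whether the two saturations together can turn a bounded periodic oscillation into an unbounded one. They can. We (1) derive an exact return map for large oscillations; (2) find the necessary and sufficient condition on gains and symmetric limits for boundedness behind all periodic leaders that respect the speed limits; and (3) show that, for slow sinusoids and any gains, the follower's speed limit is the critical speed amplitude.

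The growth mechanism is the accelerator mode, familiar from the standard map (Chirikov, 1979). Related energy growth occurs in switched Hamiltonian systems (Arnold and Zharnitsky, 2015). Our proofs adapt ideas of McMillan (1971), Mather (1984), Angenent (1990) and Addas-Zanata (2002), which are credited where they are used.

Section 2 states the model and Section 3 derives the return map. Section 4 gives criteria for boundedness and for growth. Sections 5 and 6 prove the two thresholds. Section 7 applies them to specific parameters, and Section 8 concludes.

## 2. Modeling the CF problem

Let $\tilde p_n$ and $\tilde p_{n+1}$ be the deviations of the leader and the follower from their nominal trajectories, and let $\sigma(z)=\max(-1,\min(1,z))$. With symmetric limits, Eqs. (5)–(7) of Li and Zhou (2025) read
$$
\dot{\tilde p}_{n+1}=b\,\sigma\Big(\frac{\tilde v_{n+1}}{b}\Big),\qquad
\dot{\tilde v}_{n+1}=a\,\sigma\Big(\frac{k_1(\tilde p_n-\tilde p_{n+1})+k_2\dot{\tilde p}_n+k_3\dot{\tilde p}_{n+1}}{a}\Big).\tag{1}
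$$
Here $k_1,k_2>0$ and $k_3=-k_2-k_1\tau$, where $\tau\ge0$ is the time gap.

Throughout, the leader $\tilde p_n$ is Lipschitz and $P$-periodic. After shifting the position origin, it has zero mean. It is *speed-feasible* if $|\dot{\tilde p}_n|\le b$. Solutions of (1) are unique and exist for all time. A solution is *bounded* if both states are bounded for $t\ge0$. It is a *runaway* if its successive position extrema, at times $s_k\to\infty$, satisfy $|\tilde p_{n+1}(s_k)|\sim C\sqrt{s_k}$ for some $C>0$.

Set $x=\tilde p_{n+1}/b$, $y=\tilde v_{n+1}/a$, $r=\tilde p_n/b$, and
$$
\beta=\frac ba,\qquad m=\frac{a}{k_1b},\qquad \kappa=\frac{k_2}{k_1},\qquad T=\tau+\kappa=\frac{|k_3|}{k_1},\qquad w=r+\kappa\dot r .
$$
Then (1) becomes
$$
\dot x=\sigma(y/\beta),\qquad \dot y=\sigma\big((w-x-T\dot x)/m\big).\tag{2}
$$
Write $\|\cdot\|$ for the supremum norm and put $K=\|w\|+T+m$. Then $\dot y=-\operatorname{sign}x$ whenever $|x|\ge K$.

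For comparison, we first record what known results give for one saturation.

**Proposition 1.** *If either saturation is removed from (1) and the leader is sinusoidal, every solution is bounded.*

*Proof.* Wang et al. (2012) prove that all solutions of $\ddot z=\sigma(-c_1z-c_2\dot z)+d(t)$ are bounded when $c_1,c_2>0$ and $d$ is a finite sum of sinusoids.

Without the speed saturation, $\beta\ddot x=\sigma((w-x-T\dot x)/m)$. Let $\eta$ be the sinusoid with $\eta+T\dot\eta=w$. Then $z=\beta(x-\eta)$ satisfies an equation of the cited form.

Without the acceleration saturation, let $W$ be the sinusoid with $\dot W=w$ and put $\zeta=W-my-Tx$. Then $\dot\zeta=x$ and $\ddot\zeta=\sigma((W-\zeta-T\dot\zeta)/(m\beta))$, which reduces to the cited form in the same way. ∎

**Remark 1.** In (1), the state $\tilde v_{n+1}$ keeps integrating while the speed is at its limit. This windup is essential for the growth found below. If the integrator is stopped at $|y|=\beta$, then $\dot y=-\operatorname{sign}x$ reverses any outward motion in $|x|\ge K$ within time $\beta$, and all solutions are bounded.

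## 3. An exact return map

This section replaces the first-harmonic approximation by an exact description of large oscillations. Subsection 3.1 defines the functions involved, and Subsection 3.2 derives the map.

### 3.1. Switching times

For measurable $f$ with $f-\mathrm{id}$ bounded and $P$-periodic, define
$$
D[f](z)=\int_{\mathbb R}\big(\mathbf 1_{\{f(s)<z\}}-\mathbf 1_{\{s<0\}}\big)\,ds .
$$
This equals $f^{-1}(z)$ when $f$ is an increasing homeomorphism. In general it is nondecreasing in $z$ and nonincreasing in $f$, and $D[f]-\mathrm{id}$ is $P$-periodic and bounded by $\|f-\mathrm{id}\|$. With $\langle\cdot\rangle$ denoting the mean over a period,
$$
\langle D[f]-\mathrm{id}\rangle=-\langle f-\mathrm{id}\rangle.\tag{3}
$$
Indeed, $\mathbf 1_{\{f(s)<z\}}-\mathbf 1_{\{s<z\}}$ is invariant under $(s,z)\mapsto(s+P,z+P)$. Its integrals over the strips $0\le z<P$ and $0\le s<P$ therefore agree, and this is (3).

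An overbar denotes the average over $[\xi-m,\xi+m]$. Put $\chi(z)=(1-\sigma(z/m))/2$ and $f_\pm(s)=s\mp w(s)$, and define
$$
A_\pm(\xi)=\overline{D[f_\pm]}(\xi)=\int_{\mathbb R}\big(\chi(f_\pm(s)-\xi)-\mathbf 1_{\{s<0\}}\big)\,ds,\qquad
\Phi_\pm(\xi)=4A_\pm(\xi)-2\xi-4T.\tag{4}
$$
The quantity $A_\pm$ will be the effective time at which the follower switches between its two acceleration limits. The functions $\Phi_\pm-2\,\mathrm{id}$ are continuous and $P$-periodic, and by (3) they have mean $-4T$. Write $\Phi_k=\Phi_+$ for even $k$ and $\Phi_k=\Phi_-$ for odd $k$.

### 3.2. The recurrence

An *orbit* is a sequence satisfying
$$
\xi_{k-1}+\xi_{k+1}=\Phi_k(\xi_k).\tag{5}
$$
Its turning times and amplitudes are
$$
s_k=\tfrac12(\xi_{k-1}+\xi_k)+T,\qquad X_k=\tfrac12(\xi_k-\xi_{k-1}-\beta).\tag{6}
$$
Any one pair $(s_k,X_k)$ determines the orbit. Put $X_*=3K+\beta$.

**Proposition 2.** *Suppose that a solution of (2) has $y(s_k)=0$ and $x(s_k)=(-1)^{k+1}X_k$ with $X_k\ge X_*$. Then the next zero of $y$ is $s_{k+1}$, and $x(s_{k+1})=(-1)^kX_{k+1}$.*

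*Proof.* By the symmetry $(x,y,w)\mapsto(-x,-y,-w)$, take $k$ even. Put $\theta=\xi_k+T=s_k+X_k+\beta/2$.

While $x\le-K$ we have $y=t-s_k$. From time $s_k+\beta$ onward, $x=t-\theta$ for as long as $y\ge\beta$. At time $\theta-K$ we have $y=X_k+\beta/2-K>2K+\beta$, so $y>\beta$ up to time $\theta+K$. After that $x\ge K$, and $y$ decreases at unit rate until it vanishes at some time $s'$.

On $[s_k,s']$,
$$
\dot y=\sigma\big((\xi_k-f_+(t))/m\big)=2\chi(f_+(t)-\xi_k)-1 .
$$
For $|t-\theta|\le K$ this is (2). The right side equals $1$ for all earlier $t$ and $-1$ for all later $t$, so the identity holds on the rest of the interval too.

Integration gives $0=2A_+(\xi_k)-s_k-s'$, so $s'=s_{k+1}$ by (4)–(6). During the last $\beta$ time units, $\dot x$ falls linearly from $1$ to $0$. Hence $x(s')=s'-\theta-\beta/2=X_{k+1}$. ∎

**Remark 2.** The map $(\xi_{k-1},\xi_k)\mapsto(\xi_k,\xi_{k+1})$ preserves area. The controller's damping appears only through the constant $-4T$. Also, $|X_{k+1}-X_k|\le2K$ and $s_{k+1}-s_k=X_k+X_{k+1}+\beta$. Along large oscillations this gives $X_{k+1}^2-X_k^2\le2K(s_{k+1}-s_k)$, so they cannot grow faster than $\sqrt t$.

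## 4. Criteria for boundedness and runaway

### 4.1. Barriers

McMillan (1971) observed that the recurrence $\xi_{k-1}+\xi_{k+1}=g(\xi_k)+g^{-1}(\xi_k)$ preserves the graph of $g$. The first criterion is a one-sided, two-step version of this idea.

**Proposition 3.** *(a) Let $g_1,g_2$ be increasing homeomorphisms of $\mathbb R$, with $g_i-\mathrm{id}$ being $P$-periodic and bounded by $G$. Suppose that*
$$
\Phi_+\le g_1+g_2,\qquad \Phi_-\le g_1^{-1}+g_2^{-1}.\tag{7}
$$
*Then every orbit satisfies $X_k\le X_j+C_0$ for $k\ge j$, with $C_0=P/2+G$.*

*(b) If this conclusion holds with some constant $C_0$, then every solution of (2) is bounded.*

*Proof.* (a) For even $k$ and any integer $n$, Eqs. (5) and (7) give
$$
\xi_{k-1}\ge g_1(\xi_k)-nP\ \Longrightarrow\ \xi_k\ge g_2^{-1}(\xi_{k+1})-nP\ \Longrightarrow\ \xi_{k+1}\ge g_1(\xi_{k+2})-nP .
$$
Take the least $n$ for which the appropriate inequality holds for $(\xi_{j-1},\xi_j)$. Then $nP\le\xi_j-\xi_{j-1}+G+P$, and $\xi_k-\xi_{k-1}\le nP+G$ for all $k\ge j$.

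(b) Suppose that $y>0$ on $(s,s')$, where $s'=\infty$ is allowed. Then $x$ increases, and $y$ can increase only while $x<K$. The time spent with $y\ge\beta$ and $x<K$ is at most $K+|x(s)|$. Hence $y\le Y:=y(s)+\beta+K+|x(s)|$. Once $x\ge K$, the variable $y$ vanishes within time $Y$. The case $y<0$ is symmetric, so on any interval $(s,s')$ free of zeros of $y$,
$$
\max(|x|,|y|)\le2\big(|x(s)|+|y(s)|+K+\beta\big).\tag{8}
$$

Call a zero of $y$ large if $|x|\ge X_*$ there. A large zero is at distance at least $\beta$ from every other zero. Each maximal run of consecutive large zeros begins either at the first zero in $t\ge0$ or directly after a zero that is not large. By (8), its first amplitude is at most a constant $C_1$ that does not depend on the run. By Proposition 2, all amplitudes in the run are at most $C_1+C_0$. Thus $x$ is bounded on the zero set of $y$, and (8) bounds the whole solution. ∎

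### 4.2. A finite certificate of runaway

The second criterion uses the comparison method for monotone recurrences (Angenent, 1990).

**Proposition 4.** *Suppose that numbers $\xi_0,\dots,\xi_N$, with $N\ge1$, satisfy*
$$
2\xi_1\le\Phi_0(\xi_0),\qquad \xi_{k-1}+\xi_{k+1}\le\Phi_k(\xi_k)\ \ (0<k<N),\qquad 2\xi_{N-1}+P\le\Phi_N(\xi_N).\tag{9}
$$
*Then (2) has a runaway solution with $X_k\sim\frac12\sqrt{Ps_k/N}$.*

*Proof.* We first obtain equality in (9). Let $V_k'=\Phi_k-2\,\mathrm{id}$. Let $\epsilon_0=\epsilon_N=\frac12$ and $\epsilon_k=1$ otherwise, and define
$$
S(z)=\tfrac12\sum_{k=0}^{N-1}(z_{k+1}-z_k)^2+\sum_{k=0}^N\epsilon_kV_k(z_k)-\tfrac12Pz_N .
$$
Then (9) says that $\partial_kS(\xi)\ge0$ for all $k$.

Each function $V_k(z)+4Tz$ is bounded and $T>0$. Hence $S$ is coercive on $\{z:z_k\le\xi_k\text{ for all }k\}$ and has a minimizer $z$ there. If $z_k<\xi_k$, then $\partial_kS(z)=0$. If $z_k=\xi_k$, then $0\ge\partial_kS(z)\ge\partial_kS(\xi)\ge0$, because $\partial_kS$ is nonincreasing in the other coordinates. So $z$ satisfies (9) with equality.

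Extend $z$ to an orbit. The two boundary equalities give $z_{-1}=z_1$ and $z_{N+1}=z_{N-1}+P$. Equation (5) is invariant under reflection of the index about an integer, and under adding $(ik+j)P$ to the $k$th term for integers $i,j$. By uniqueness, $z_{-k}=z_k$ and $z_{N+k}=z_{N-k}+kP$. Therefore
$$
z_{k+2N}=z_k+(k+N)P,\qquad X_{k+2N}=X_k+P/2 .
$$
Add $nkP$ to $z_k$, with $n$ so large that $X_k\ge X_*$ for all $k\ge0$. By Proposition 2, this orbit describes a solution. It has $X_k\sim kP/(4N)$ and hence $s_k\sim k^2P/(4N)$. ∎

## 5. Leaders within the speed limits

The two criteria turn out to meet at the same value of $a/b$. Define
$$
\alpha^*=2|k_3|+\sqrt{4k_3^2-2k_2^2}.
$$

**Theorem 5.** *Consider (1) with periodic leaders.*

*(a) If $a/b\le\alpha^*$, every solution is bounded for every speed-feasible leader.*

*(b) If $a/b>\alpha^*$, some $C^\infty$ leader with $\|\dot{\tilde p}_n\|<b$ has a runaway solution.*

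*(c) If $a/b>4|k_3|$, the leader in (b) can have arbitrarily small $\|\ddot{\tilde p}_n\|$. Conversely, every solution is bounded for a speed-feasible $C^2$ leader with $a+2(k_2^2/k_1)\|\ddot{\tilde p}_n\|\le4|k_3|b$.*

Subsection 5.1 proves the boundedness statements and Subsection 5.2 proves the runaway statements. Both use $u_\pm(s)=s\mp r(s)-\kappa$. For a speed-feasible leader,
$$
0\le\dot u_\pm\le2,\qquad f_\pm=u_\pm+\kappa\dot u_\pm,\qquad u_++u_-=2s-2\kappa .
$$
Put $c=\int_{-m}^{2\kappa-m}\chi(z)\,dz$. Then
$$
a/b\le\alpha^*\iff m\le4\tau+2c.\tag{10}
$$
To check this, note that the left side means $m\le2T+\sqrt{4T^2-2\kappa^2}$. If $m\le\kappa$, then $c=m$ and both sides hold. If $m>\kappa$, then $c=2\kappa-\kappa^2/m$, and the right side means $m^2-4Tm+2\kappa^2\le0$. This quadratic is negative at $m=\kappa$, so only its larger root matters.

### 5.1. Proof of boundedness

Assume first that $\|\dot r\|<1$. Then $h=u_-\circ u_+^{-1}$ is an increasing homeomorphism, $h-\mathrm{id}$ is $P$-periodic and bounded by $2\|r\|$, and
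$$
u_+^{-1}(z)=\tfrac12(z+h(z))+\kappa .
$$
Write $h_\nu(\xi)=h(\xi+\nu)-\nu$, so that $h_\nu^{-1}(\xi)=h^{-1}(\xi+\nu)-\nu$. Bounding $h$ separately on the two halves of $[\xi-m,\xi+m]$ gives
$$
2\bar h(\xi)\le h(\xi)+h(\xi+m).\tag{11}
$$

**Case (1): $a/b\le\alpha^*$.** Put $z=u_+(s)-\xi$ and $p=\dot u_+(s)\in(0,2)$. The function $\chi$ is nonincreasing, and it is convex on $[-m,\infty)$. Hence
$$
\chi(z+\kappa p)\le\chi(z)-\frac p2\big(\chi(z)-\chi(z+2\kappa)\big)\mathbf 1_{\{z\ge-m\}} .
$$
Insert this in (4) and use $p\,ds=dz$. The result is $A_+\le\overline{u_+^{-1}}-c/2$. With (10) and (11),
$$
\Phi_+\le2\bar h-4\tau-2c\le h+h_m+(m-4\tau-2c)\le h+h_m .
$$
Replacing $r$ by $-r$ gives $\Phi_-\le h^{-1}+h_m^{-1}$. Thus (7) holds.

**Case (2): the acceleration bound in (c).** With $\nu=\kappa^2\|\ddot r\|/2$, the hypothesis reads $m+4\nu\le4T$. Taylor's formula gives $f_+(s)\ge u_+(s+\kappa)-\nu$, and so $D[f_+](z)\le u_+^{-1}(z+\nu)-\kappa$. By (11),
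$$
\Phi_+(\xi)\le2\bar h(\xi+\nu)+2\nu-4T\le h_\nu(\xi)+h_{\nu+m}(\xi).
$$
The bound for $\Phi_-$ is symmetric, so (7) holds again.

In both cases Proposition 3 applies with $C_0=P/2+2\|r\|$. If $\|\dot r\|=1$, apply the argument to $\lambda r$ and let $\lambda\uparrow1$. Finite orbit segments depend continuously on $\lambda$, so the bound $X_k\le X_j+C_0$ passes to the limit. Proposition 3(b) then applies. ∎

### 5.2. Proof of runaway

Take a leader with a trapezoidal speed profile. Its speed $\dot r$ equals $1$ on $(0,\Lambda)$, falls linearly to $-1$ in time $\ell$, stays there for time $\Lambda$, and returns linearly to $1$ in time $\ell'\ge0$. Thus $P=2\Lambda+\ell+\ell'$. Below, $O(1)$ refers to $\Lambda\to\infty$ with $\ell$ and $\ell'$ fixed. Put $z_\pm=u_\pm(0)$, so that $z_++z_-=-2\kappa$.

On $(0,\Lambda)$ we have $f_+=z_+$. Let $|\eta|\le m$ and $\Lambda\ge m+\kappa$. Then $\chi(f_+(s)-z_+-\eta)$ equals $1$ for $s\le-\ell'-m-\kappa$ and $0$ for $s\ge\Lambda+\ell+m$. Hence $A_+(z_++\eta)=\Lambda\chi(-\eta)+O(1)$, that is,
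$$
\Phi_+(z_++\eta)=2z_-+2\Lambda\,\frac{m+\eta}{m}+O(1).\tag{12}
$$
Next we find $\xi_1=z_-+O(1)$ and a constant $d\in(0,m)$, independent of $\Lambda$, such that
$$
\Phi_-(\xi_1)\ge2z_+-d.\tag{13}
$$

**Case (1): $a/b>\alpha^*$.** Take $\ell'=0$, $\ell\ge2\kappa$ and $\xi_1=z_-+m$. On $(0,\Lambda)$ we have $f_-=z_-+2s+2\kappa$, so the half-line $s>0$ contributes $(m-c)/2$ to $A_-(\xi_1)$.

On $s<0$ the integrand in (4) is at least $-\max(f_--z_-,0)/(2m)$. We have $f_-=z_-$ on $(-\Lambda,0)$ and $f_-\le z_-$ on $s<-\Lambda-\ell$. On the ramp between them, at $s=-\Lambda-t$, we have $f_--z_-=(2\kappa t-t^2)/\ell$. Therefore
$$
A_-(\xi_1)\ge\frac{m-c}{2}-\frac{2\kappa^3}{3m\ell}.
$$
This gives (13) with $d=4\tau+2c+8\kappa^3/(3m\ell)$. By (10), $d<m$ when $\ell$ is large.

**Case (2): $a/b>4|k_3|$.** Take $\ell'=\ell$ as large as desired, and $\xi_1=z_-+m+2\kappa$. For $s<0$ we have $f_-\le z_-+2\kappa=\xi_1-m$, so the integrand in (4) vanishes there. Thus $A_-(\xi_1)=\int_0^\infty\chi(2s-m)\,ds=m/2$. This gives (13) with $d=4T<m$.

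In either case, fix $0<\eta<(m-d)/2$ and set $\xi_0=z_+-m+\eta$ and $\xi_2=z_++\eta$. By (12) and (13),
$$
\begin{aligned}
\Phi_+(\xi_0)-2\xi_1&=2\Lambda\eta/m+O(1),\\
\Phi_-(\xi_1)-\xi_0-\xi_2&\ge m-d-2\eta>0,\\
\Phi_+(\xi_2)-2\xi_1-P&=2\Lambda\eta/m+O(1).
\end{aligned}
$$
For large $\Lambda$, condition (9) therefore holds strictly with $N=2$.

Finally, mollify $r$ and multiply it by a constant slightly below $1$. This keeps $w$ uniformly bounded and changes it arbitrarily little in $L^1(0,P)$. By (4), the strict inequalities persist, and Proposition 4 gives a runaway. In Case (2) the resulting leader has $\|\ddot r\|\le2/\ell$. ∎

## 6. Sinusoidal leaders

We now turn to the leaders of DF analysis, $\tilde p_n=R\sin\omega t$. Subsection 6.1 finds the critical speed amplitude at low frequency. Subsection 6.2 constructs open sets of runaways, and Subsection 6.3 treats subharmonics. Define
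$$
\rho=R\omega/b,\qquad e=\rho\sqrt{1+\kappa^2\omega^2},\qquad\mu=\omega m,\qquad\delta=\omega T .
$$
After a time shift, $w=(e/\omega)\sin\omega t$. Let $F(s)=s-e\sin s$, the function in Kepler's equation, and put
$$
\Psi^0_e=2D[F]-\mathrm{id},\qquad \Psi(q)=\frac1{2\mu}\int_{q-\mu}^{q+\mu}\Psi^0_e(z)\,dz-2\delta.\tag{14}
$$
The level sets of $F$ are finite, so $\Psi_e^0(q)$ is jointly continuous in $(e,q)$.

Since $w(t+P/2)=-w(t)$, we have $\Phi_-(\xi+P/2)=\Phi_+(\xi)+P$. The substitution $\omega\xi_k=q_k+k\pi$ therefore turns (5) into
$$
q_{k-1}+q_{k+1}=2\Psi(q_k).\tag{15}
$$
With its terms numbered in reverse order, the certificate (9) becomes
$$
q_1\le\Psi(q_0),\qquad q_{k-1}+q_{k+1}\le2\Psi(q_k)\ \ (0<k<N),\qquad q_{N-1}+\pi\le\Psi(q_N).\tag{16}
$$

### 6.1. The critical speed amplitude

**Theorem 6.** *Fix the gains, the limits and $\rho$.*

*(a) If $\rho<1$, every solution is bounded for all sufficiently small $\omega$.*

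*(b) If $1<\rho\le4$, there is a runaway solution for all sufficiently small $\omega$.*

Part (b) combines the idea of Mather's (1984) test for the absence of invariant circles with the principle that their absence yields accelerator modes (Addas-Zanata, 2002). Those results concern smooth exact maps. Our map has a drift, and its low-frequency limit is not smooth, so we argue directly.

*Proof.* (a) For small $\omega$ we have $e<1$, so $f_\pm$ are diffeomorphisms. Put $g=f_-\circ f_+^{-1}=2f_+^{-1}-\mathrm{id}$. Then $\Phi_+=2\bar g-4T$ and $\|g''\|\le2e\omega/(1-e)^3$. Since $\bar g\le g+m^2\|g''\|/6$, we obtain $\Phi_+\le2g$ whenever
$$
m^2e\omega\le6T(1-e)^3 .
$$
Likewise $\Phi_-\le2g^{-1}$. Proposition 3 applies with $g_1=g_2=g$.

(b) Write $\Psi^0=\Psi^0_\rho$. We first show that $\Psi^0$ is not nondecreasing. For $e=\rho\le4$, the odd function $F(\pi+u)-\pi=u+\rho\sin u$ is positive for $u>0$. This is clear for $u\le\pi$ and for $u>4$, and in between the function is at least $u-4(u-\pi)>0$. So $F(s)=q$ has a single, simple root for $q$ near $\pi$, and
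$$
(\Psi^0)'(\pi)=\frac{2}{1+\rho}-1<0.\tag{17}
$$

As $\omega\to0$, $\Psi\to\Psi^0$ pointwise. It is therefore enough to satisfy (16) strictly with $\Psi^0$ in place of $\Psi$. Suppose that this is impossible.

Call $(q_0,\dots,q_N)$, $N\ge1$, a *chain* if $q_1<\Psi^0(q_0)$ and $q_{k-1}+q_{k+1}<2\Psi^0(q_k)$ for $0<k<N$. By assumption every chain has $\Psi^0(q_N)\le q_{N-1}+\pi$. Thus $q_N-q_{N-1}$ is bounded above over all chains, and
$$
H(q)=\sup\{q_N:\ (q_0,\dots,q_N)\text{ is a chain with }q_{N-1}\le q\}
$$
is finite. It is nondecreasing, and $H-\mathrm{id}$ is $2\pi$-periodic.

If $H(q)>z$, some chain has $q_{N-1}\le q$ and $q_N>z$. Lower its last term to $z$ and append any number below $2\Psi^0(z)-q$. The result is a chain, so $H(z)\ge2\Psi^0(z)-q$. The infimum of such $q$ equals $D[H](z)$ for all but countably many $z$. Hence
$$
H+D[H]\ge2\Psi^0\quad\text{almost everywhere.}
$$
By (3), the difference of the two sides has mean zero, so equality holds almost everywhere. The left side is nondecreasing and $\Psi^0$ is continuous, so $\Psi^0$ is nondecreasing. This contradicts (17). ∎

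### 6.2. Open sets of runaway solutions

Runaways can persist under all small changes of the initial state. Put
$$
\rho_*=\sqrt{1+(\pi/2-1)^2}=1.151\ldots
$$

**Theorem 7.** *Assume $a\ne2|k_3|b$ and let $\varepsilon>0$. For every sufficiently small $\omega$ there is a nonempty open interval $I\subset(\rho_*-\varepsilon,\rho_*+\varepsilon)$ such that, for almost every $\rho\in I$, a nonempty open set of initial states gives runaway solutions with $X_k\sim\frac12\sqrt{Ps_k}$.*

We use Herman's theorem, in the form proved by Fayad and Krikorian (2009): an elliptic fixed point of a smooth area-preserving planar map is Lyapunov stable if its rotation number is Diophantine.

*Proof.* Let $e$ range over a small compact interval $J$ centered at $\rho_*$. Put $\gamma=\sqrt{e^2-1}$, $\varphi=\arccos(1/e)$ and $M=\gamma-\varphi$. The critical values of $F$ are $\pm M$ modulo $2\pi$. At $e=\rho_*$ we have $\gamma=\pi/2-1$, $\varphi\approx0.519$ and $M\approx0.052$.

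**Step 1: reduction to one variable.** Let $\Gamma_e(q)=\Psi(\Psi(q)-\pi)$. If $\Gamma_e(q_1)=q_1$ and $q_0=\Psi(q_1)-\pi$, then (15) gives $q_{k+2}=q_k+2\pi(k+1)$. Thus $(q_0,q_1)$ is, modulo $2\pi$, a fixed point of the second iterate of the area-preserving map (15). Its linearization has trace $4\lambda-2$, where $\lambda=\Psi'(q_0)\Psi'(q_1)$. The fixed point is elliptic when $0<\lambda<1$.

**Step 2: a critical point.** For $M<q<2\pi-M$, the equation $F(E)=q$ has one root, and $\Psi^0_e(q)=E+e\sin E$. This function has a nondegenerate maximum, of value $\pi+M$, at $q^*=\pi-\varphi-\gamma$, where $E=\pi-\varphi$. By (14), for small $\omega$ the function $\Psi$ has a nondegenerate maximum at a point $\hat q(e)=q^*+O(\omega^2)$, and
$$
\Psi(\hat q)-\pi=M-2\omega T+O(\omega^2)\tag{18}
$$
uniformly on $J$.

The function $\Psi$ is analytic in $(e,q)$ wherever $q\pm\mu$ are regular values of $F$. Indeed, the integral (4) then splits into analytic pieces at finitely many simple roots. The hypothesis says $m\ne2T$, so for small $\omega$ this applies at the point (18). Hence $\hat q$ is analytic in $e$, and $\Gamma$ is analytic near $(e,\hat q(e))$.

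Let $E_0$ be the largest root of $F=M$. We have
$$
M-F(\pi/2-\varphi)=\gamma-(\pi/2-1).\tag{19}
$$
So for small $J$ the root $E_0$ is close to $\pi/2-\varphi$, where $0<F'<1$. Consequently, near the point (18),
$$
\Psi'(q)=\mu^{-1}\big|\{s:|F(s)-q|<\mu\}\big|-1\ge1.\tag{20}
$$

**Step 3: an elliptic branch.** As $\omega\to0$, the analytic function $B(e)=\Gamma_e(\hat q)-\hat q$ tends to
$$
\Psi^0_e(M)-q^*=2\big(E_0-(\pi/2-\varphi)\big).
$$
By (19), this limit has the sign of $e-\rho_*$. For small $\omega$, therefore, $B$ changes sign at some interior point $e_0$ of $J$.

At $e_0$, the point $\hat q$ is a fixed point of $\Gamma$ with $\Gamma'=0$. It continues to an analytic branch of fixed points $q_1(e)$. Since $\Gamma_e-\mathrm{id}$ is decreasing nearby, $q_1(e)-\hat q(e)$ has the sign of $B(e)$. Thus $\Psi'(q_1(e))$ changes sign at $e_0$, and by (20) so does $\lambda(e)$. On an interval to one side of $e_0$, the function $\lambda$ is analytic, nonconstant and takes values in $(0,1)$. The rotation number is then Diophantine for almost every $e$ in that interval.

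**Step 4: return to the vehicle.** For such $e$ the fixed point is stable. Orbits of (15) that start close to $(q_k)$ therefore stay close to it for all $k\ge0$. Add $2\pi nk$ to all of them, with $n$ large. By Proposition 2 they describe runaways with the stated rate. Because $|\dot y|=1$ near the first turn, every nearby solution has a nearby turn, so the initial states of these runaways contain an open set. Finally, $\rho=e/\sqrt{1+\kappa^2\omega^2}$ is within $\varepsilon$ of $\rho_*$ when $J$ and $\omega$ are small. ∎

### 6.3. Subharmonic responses

DF analysis assumes that the follower oscillates at the leader's frequency. This can fail even when all solutions are bounded.

**Proposition 8.** *Suppose that $(a+|k_3|b)/k_1\le R\sqrt{1+\kappa^2\omega^2}<b/\omega$. For every sufficiently large odd integer $j$, Eq. (1) has a periodic solution with least period $jP$ and position amplitude $jbP/4-b^2/(2a)$.*

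*Proof.* The hypothesis says $\delta+\mu\le e<1$. The function $\Psi-\mathrm{id}$ has mean $-2\delta<0$. Since $F^{-1}(\pi/2-e)=\pi/2$, its value at $\pi/2-e+\mu$ is at least $2(e-\mu-\delta)\ge0$. Hence $\Psi(q)=q$ for some $q$, and $q_k=q+(j-1)\pi k$ solves (15). This orbit has $X_k=jP/4-\beta/2$ and $s_{k+1}-s_k=jP/2$. Proposition 2 applies when $j$ is large. ∎

## 7. Examples and results

The numbers in this section come from the formulas above and involve no simulation.

### 7.1. A linearly string-stable controller

The default parameters of Li and Zhou (2025) are $(k_1,k_2,k_3)=(1,2,-3)$, $a=5$ and $b=10$, in SI units. Then $a/b=0.5$ is well below $\alpha^*\approx11.3$. By Theorem 5, every periodic leader within the speed limits gives only bounded responses.

These responses have no common ultimate bound. For $R=40$ m and $\omega=0.2$ rad/s, Proposition 8 gives periodic responses of arbitrarily large amplitude.

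The speed limit also leaves no margin. By Theorem 6, a sufficiently slow sinusoid with speed amplitude $10.1$ m/s has a runaway response, although the controller is linearly string stable.

### 7.2. A truck following a passenger car

Section 6.4 of Li and Zhou (2025) considers a truck with $(k_1,k_2,k_3)=(1,0.4,-0.8)$ and $a=1$, behind a leader with $R=189.98$ m and $P=50$ s. We add the limit $b=10$ m/s used in their other experiments. Then $2.390<e<2.391$, $\mu<0.013$ and $2\delta<0.202$.

The values $F(-1.79)$, $F(-0.41)$ and $F(2.31)$ are all below $0.552$. Hence $F<0.552$ on $(-\infty,-1.79]\cup[-0.41,2.31]$, and $D[F](0.552)\ge0.93$. Similarly, $F(2.49)$ and the local maximum value $M\approx1.032$ are below $1.047$, so $D[F](1.047)\ge2.49$.

By (14), $\Psi(q)\ge2D[F](q-0.013)-q-0.202$. Therefore
$$
\Psi(0.565)\ge1.093>1.06,\qquad \Psi(1.06)\ge3.718>0.565+\pi .
$$
This is the certificate (16) with $N=1$. The truck has a response whose amplitude increases by $bP/2=250$ m in each of its cycles and is asymptotic to $5\sqrt{50\,t}$ m. For the same leader, every DF candidate has amplitude at most $4a/(\pi\omega^2)\approx81$ m.

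## 8. Conclusion

For linear CF control with symmetric limits and no anti-windup, the acceleration and speed saturations together permit unbounded responses to a sinusoid, which neither permits alone. Behind periodic leaders within the speed limits, boundedness is guaranteed exactly when $a/b\le\alpha^*$. Raising the acceleration limit at fixed gains can therefore remove the guarantee. For slow sinusoids, the critical speed amplitude is the follower's own speed limit, whatever the gains.

These are global statements about the model. They are compatible with the accuracy of DF predictions for the particular responses simulated by Li and Zhou (2025). We have not shown that a runaway can be reached from equilibrium, and on a road a collision would end one. The results do show that the implementation of the speed limit matters, since stopping the integrator at the limit removes the growth. Asymmetric limits, and the range $\rho>4$ in Theorem 6, remain open.
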